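# Exploring Deterministic Environments at Nearly Quadratic Cost in the Deficiency

Claude

*Autonomous unpublished manuscript*

## Abstract

Thrun (1992) proved that an optimal policy for a finite ergodic deterministic task with a goal state can be found with $O((d^2l+l^2)n^2)$ actions. Here $n$ is the number of states, $d$ the maximum number of actions per state, and $l$ the depth of the state space. Koenig and Simmons reduced this to $O(dnl)$. We prove that, under the same assumptions,

$$O\big(dn\cdot\min\{\,l,\ (\delta+1)^2\log^3(dn)\,\}\big)$$

actions suffice. The *deficiency* $\delta$ is the number of transitions that must be added to give every state as many incoming as outgoing transitions.

The best earlier guarantee known to us that is linear in the size of the environment and independent of its depth grows as $\delta^8$ (Fleischer and Trippen, 2005). The known lower bounds grow as $\delta^2$. Our bound closes this gap up to logarithmic factors. The exploration rule is deterministic and needs no parameter of the environment. It is not local, but its total computation is at most $O(d)$ times the bound on its actions.

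**Keywords:** reinforcement learning, directed exploration, system identification, online graph exploration, deficiency.

## 1 Introduction

An agent in an unknown deterministic environment spends its actions in two ways. It tries actions whose outcome it does not know, and it travels along known transitions to places where such actions remain. The first expense is at most $dn$. The complexity of learning is therefore decided by the second.

The bounds of (Thrun, 1992) and (Koenig and Simmons, 1993) measure travel by the depth of the state space. This is pessimistic for deep environments in which most states have as many ways in as ways out. Deng and Papadimitriou (1999) asked how the cost of exploration grows as an environment departs from this balance. We determine the exponent of that growth, and obtain a smaller bound for Thrun's main theorem.

Section 2 states the results and Section 3 relates them to earlier work. Sections 4 and 5 give the definitions and the exploration rule. Section 6 discusses limitations. All proofs are in the Appendix.

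## 2 The role of deficiency in exploration

Thrun's introductory example is a row of $n$ states, in which two actions lead left and one leads right. Suppose that a blocked action leaves the state unchanged. A random walk needs exponential time to cross this world (Whitehead, 1991), and its depth is $n-1$, the largest possible. Yet every inner state has three incoming and three outgoing transitions. Only the leftmost state has a surplus of incoming transitions, and that surplus is 1.

In general, let $\sigma(s)=\max\{0,\ \mathrm{in}(s)-\mathrm{out}(s)\}$ be the *surplus* of state $s$. The *deficiency* is $\delta=\sum_s\sigma(s)$. A grid world with reversible moves has $\delta=0$. Adding a one-way passage, or redirecting one action, raises $\delta$ by at most 1. We write $m\le dn$ for the number of state-action pairs.

The result to be improved is the following.

**Theorem (Thrun, 1992):** *In every finite ergodic deterministic task with a goal state, a local counter-based rule finds an optimal policy within $O((d^2l+l^2)n^2)$ actions.*

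Its first term pays for identifying the transition function. Our principal result concerns this step.

**Theorem 1 (Complexity of system identification):** *There is a deterministic exploration rule that, in every finite ergodic deterministic environment, tries every action at every state and then stops. It takes $O((\delta+1)^2\,m\log^3m)$ actions and computation steps. It is given none of $n$, $m$, $l$, $\delta$.*

**Theorem 2 (Complexity of finite ergodic deterministic tasks with a goal state):** *There is a deterministic exploration rule that, in every such task, reaches the goal and finds a policy that is optimal from every state within*

$$N=O\big(dn\cdot\min\{\,l,\ (\delta+1)^2\log^3(dn)\,\}\big)$$

*actions and $O(dN)$ computation steps in total. No action model is required.*

The exponent of $\delta$ cannot be lowered, even with randomization and even if only the goal has to be found.

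**Theorem 3 (Lower bound for the first trial):** *Let $\delta\ge4$ and $n\ge\delta^2$. For every exploration rule, possibly randomized, there is an ergodic deterministic task with $n$ states, $d=2$ and deficiency at most $\delta$ in which the expected number of actions before the goal is reached is $\Omega(\delta^2n/\log\delta)$.*

Lower bounds of this order go back to Deng and Papadimitriou, and we claim no novelty for Theorem 3. We prove it to have a precise statement for tasks with a goal state and two actions.

## 3 Earlier exploration bounds

**Bounds in terms of depth.** Koenig and Simmons (1993) showed that suitably initialized Q-learning explores deterministic domains in $O(ml)$ actions. They also showed that no uninformed rule has a better worst case over all domains. An improvement in order must therefore use a further property of the environment.

**Bounds in terms of deficiency.** Deng and Papadimitriou (1999) introduced $\delta$ and gave the first bound that is linear in $m$ for fixed $\delta$. Koutsoupias proved a lower bound of $\Omega(\delta^2m)$ for deterministic rules, as reported in (Albers and Henzinger, 2000). Albers and Henzinger gave a quasi-polynomial upper bound. They also showed that several natural rules, including travelling to the nearest untried action, can need $2^{\Omega(\delta)}m$ actions. Fleischer and Trippen (2005) obtained the first polynomial dependence on $\delta$.

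| Source | Actions for system identification |
|---|---|
| (Thrun, 1992) | $O(d^2ln^2)$ |
| (Koenig and Simmons, 1993) | $O(ml)$ |
| (Kwek, 1997) | $O(\delta n^2+m)$ |
| (Deng and Papadimitriou, 1999) | $\delta^{O(\delta)}m$ |
| (Albers and Henzinger, 2000) | $\delta^{O(\log\delta)}m$ |
| (Fleischer and Trippen, 2005) | $O(\delta^8)$ times the shortest covering tour, which has length at least $m$ |
| **Theorem 1** | $O((\delta+1)^2m\log^3m)$ |

For example, take $d=2$, $l=\Theta(n)$ and $\delta=n^{1/8}$. Every earlier entry is then of order $n^2$ or more. Theorem 1 gives $O(n^{5/4}\log^3n)$, and Theorem 3 gives $\Omega(n^{5/4}/\log n)$.

**Borrowed ideas.** Walking along untried actions until stuck, and organizing the explored transitions into chains with movable tokens, come from Deng and Papadimitriou and from Albers and Henzinger. Our merging of blocks is the logarithmic method of (Bentley and Saxe, 1980). Our choice of destination has the form of the work function algorithm (Borodin *et al.*, 1992), and Lemma 4 is in the spirit of the extended cost used in (Koutsoupias and Papadimitriou, 1995). What we add is the score by which destinations are ranked, and the overlap argument of Lemma 5.

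## 4 Deterministic environments

An environment is a directed multigraph with $n\ge2$ states and $m$ edges. Each edge is one action at one state, and from now on "action" means such an edge. The agent recognizes states and sees which actions are available. It learns where an action leads by executing it.

The environment is *ergodic* if the graph is strongly connected. Its *depth* $l$ is the largest distance from one state to another. The goal is recognized on entry, and a reset at the goal counts as an action of that state. A policy is *optimal* if it follows a shortest path to the goal from every state. Computation is counted in arithmetic operations and table look-ups.

The *map* is the graph of the actions executed so far. A *component* is a strongly connected component of the map.

## 5 The exploration technique

The agent performs *runs* with parameter $M=2,4,8,\dots$. Each run begins at the current state with an empty map. It is abandoned when it is about to execute an $(M+1)$-st distinct action. Within a run, the agent is directed by one of several *explorers*.

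### 5.1 The data of an explorer

An explorer is created at a state called its *home*. It keeps its own marks on the actions, and initially all are *unused*. A state is *finished* if all its actions are used. An *excursion* executes unused actions, marking them as used, until the agent is at a finished state. An excursion may be empty.

The explorer maintains three structures.

**Sketch.** This is a weighted directed graph. Each node stands for a state, and several nodes may stand for the same state. Each arc stands for a known action sequence between the corresponding states, and its weight is the length of that sequence. Nodes and arcs are never deleted. Define

$$\rho(u,u')=\min\{M,\ \text{least weight of a path from }u\text{ to }u'\},$$

with $\rho(u,u')=M$ if there is no path. This function obeys the triangle inequality and never increases over time. It need not be symmetric.

**Chains.** The used actions are partitioned into walks called chains $0,1,2,\dots$. Chain 0 starts and ends at the home. Each chain $j\ge1$ has a *token* $p_j$, a node standing for its first state.

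**Blocks.** Each chain is cut into consecutive blocks. Chain 0 is always a single block. We write $|B|$ for the number of actions in block $B$. A block has the following attributes.

- Its *rank* is $\lfloor\log_2|B|\rfloor$, evaluated when the block is formed and then kept fixed. The block of chain 0 has rank 0.
- Its *cursor* is a position before which all states on the block are finished. The block is *open* until the cursor has passed its last state.
- If the block is open, its *head* is a node standing for the state at the cursor.
- If the block is not the last of its chain, its *exit* is a former token of that chain, standing for the last state of the block.

Initially there is only chain 0, the empty walk at the home. Its block is open, and its head is the only node of the sketch.

The *score* of a node is

$$\Psi(u)=\sum_{j\ge1}\rho(p_j,u).$$

### 5.2 The exploration rule

A *round* starts with a chosen head $v$, belonging to a block $B$, and with the agent at the state of $v$.

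1. Make an excursion. Let $a$ be its length and $s$ its last state.

2. Apply the first case that fits.
   - **Loop:** $s$ is the state of $v$. Insert the excursion into $B$ directly after the cursor.
   - **Capture:** $s$ is the state of a token $x=p_j$. Add an arc $v\to x$ of weight $a$ and set $p_j\leftarrow v$. Put the excursion at the front of chain $j$, as a new block $B'$ with exit $x$. While $B'$ is followed by a block of rank at most $\lfloor\log_2|B'|\rfloor$, *absorb* that block: append it to $B'$ and discard its cursor and its designation of a head. The exit of $B'$ becomes that of the absorbed block, or none if it had none. Then fix the rank of $B'$.
   - **Birth:** otherwise. The excursion becomes a new chain, with token $v$ and a single block $B'$.

   The cursor of $B'$ is placed at its beginning.

3. Do the following for $B$, unless it was absorbed, and for $B'$, if there is one. Advance the cursor to the first unfinished state, closing the block if there is none. If the block stays open, make a new node $u$ its head. Add an arc $v\to u$ for the actions that the cursor has just passed. If the block has an exit, add an arc from $u$ to the exit for the rest of the block.

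   If the explorer now has no open block, the run ends successfully.

4. Among the heads of all open blocks, choose one that maximizes
$$\Psi(u)-\tfrac13\,\rho(v,u).$$
   Travel to its state along known actions and start the next round.

After a loop or capture, the agent is at the state of $v$ or of $x$, respectively. If the distance $\rho$ from that node to the chosen head is below $M$, the agent follows a shortest path of the sketch. In all other cases it follows a shortest path of the map.

The rule prefers heads that are *far* from the tokens. An excursion that ends at a distant token may force a long journey, but it also removes that distance from the score of the place where it began. Preferring high scores makes all parts of the frontier gain from this at a similar rate. The term $\frac13\rho(v,u)$ prevents long journeys for small differences in score.

### 5.3 Switching between explorers

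An excursion may end at a state from which no way home is known yet. The following is therefore done between Steps 3 and 4.

- If a component contains the homes of several explorers, keep one with the most tokens and dismiss the others.
- If the agent's component contains the home of an explorer, that explorer continues with its pending Step 4.
- Otherwise, create a new explorer at the current state and start its first round.

Explorers with homes in other components wait.

## 6 Limitations and discussion

**Locality.** The rules of Thrun and of Koenig and Simmons need $O(d)$ computation before each action. Ours compares distant destinations, and Theorem 2 bounds only its total computation. We do not know whether a local rule can achieve Theorem 1.

**Logarithmic factors.** A factor $\log^3m$ separates Theorem 1 from the deterministic lower bound. When $\delta$ is below about $\sqrt{\log m}$, the earlier deficiency bounds can be smaller than ours. We leave open whether $O(\delta^2m)$ is attainable.

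**Range of the improvement.** If $\delta^2\ge l$, Theorem 2 gives only the known bound $O(dnl)$. Theorem 3 uses two actions and depth of order $n$. It shows that the dependence on $\delta$ and $m$ is nearly optimal. It does not show optimality for every combination of $d$, $l$, $n$ and $\delta$.

**Other rewards and stochastic environments.** Theorem 1 yields the complete model, so its action bound also covers arbitrary deterministic rewards, with planning done afterwards. The analysis does not extend to stochastic transitions. For those, see (Kearns and Singh, 2002) and (Tarbouriech *et al.*, 2021).

## 7 Conclusion

An unknown ergodic deterministic environment can be identified, and an optimal policy found, with $O((\delta+1)^2\log^3m)$ actions per state-action pair, whatever its depth. The exponent 2 is the best possible. The rule that attains it ranks the unexplored places by their total distance from the states where an excursion is known to be able to end.

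## Appendix: The complexity of exploration

### Complexity of system identification

**Theorem 1:** *The rule of Section 5 executes every action and stops, after $O((\delta+1)^2m\log^3m)$ actions and computation steps.*

The proof uses five lemmas. The first two show that the rule is well defined and reduce the analysis to a single explorer. The other three bound that explorer's travel. Fix a run with parameter $M$, and put $\lambda=1+\log_2M\ge2$.

**Lemma 1:** *Every explorer has the following properties.*

*(a) At most $\sigma(s)$ of its chains $j\ge1$ end at any state $s$.*

*(b) Ranks increase strictly along each chain, and an absorbed block becomes part of a block of strictly higher rank.*

*(c) Its excursions have total length at most $M$, its cursors pass at most $\lambda M$ actions in total, and it performs $O(\lambda M)$ rounds.*

*(d) Step 3 does not change the distance between nodes that already exist.*

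*(e) If it has no open block, it has executed every action of the environment.*

**Proof:** (a) The last state of a chain never changes. Consider the moment just after a birth that ends at $s$. No token stands for $s$, so no chain $j\ge1$ starts there. The number of such chains ending at $s$ therefore equals the number of used actions entering $s$ minus the number of used actions leaving $s$. Since $s$ is finished, this is at most $\mathrm{in}(s)-\mathrm{out}(s)$.

(b) The first claim follows from the stopping condition for absorption. When a block of rank $r$ is absorbed, both it and $B'$ have length at least $2^r$. The resulting rank is at least $r+1$.

(c) Each action is marked at most once, and the run executes at most $M$ distinct actions. Ranks thus take at most $\lambda$ values. By (b), an action belongs to at most $\lambda$ blocks over time, and in each of them the cursor passes it at most once. At most $M$ rounds have a nonempty excursion, so at most $M+1$ blocks are ever formed. Every other round advances a cursor or closes a block.

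(d) A path through a new head $u$ between older nodes must use both the arc $v\to u$ and the arc from $u$ to the exit. We show that a path from $v$ to the exit of no greater weight exists already.

For $B$, the old head $v$ has its own arc to the exit. Its weight is the length that remained of $B$ before the round, which is at most the total weight of the two new arcs.

A block $B'$ with an exit consists of consecutive capture excursions of its chain, possibly with loops inserted. The arcs added at those captures lead from $v$ to the exit. They weigh at most $|B'|$, which is the total weight of the two new arcs.

(e) Every state met on the explorer's excursions lies on some block and is therefore finished. The set of these states is closed under all actions. By ergodicity it contains every state. □

**Lemma 2:** *The travel in Step 4 is always possible, and a shortest path of the map has at most $M$ actions. If $k_e$ is the final number of tokens of explorer $e$, then*

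$$\sum_e(k_e+1)^2\le18(\delta+1)^2,$$

*where the sum is over all explorers of the run.*

**Proof:** An explorer performs Step 4 only when the agent is in the component of its home. Every state on its chains lies on the agent's trajectory from that home to the present state, and so lies in the same component. The destination is thus reachable in the map, which has at most $M$ actions.

After a loop or capture, the agent is at a state that lay on the explorer's chains before the round. That state is in the home component. A new explorer is therefore created only after a birth, and by Lemma 1(a) its home has positive surplus.

For a component $R$, let $w(R)=\sum_{s\in R}\sigma(s)$, increased by 1 if $R$ contains the first state of the run. Then $w(R)\ge1$ whenever $R$ contains a home. The quantity $Q=\sum_Rw(R)^2$ never decreases and is at most $(\delta+1)^2$.

At the start of any excursion, the living explorers have their homes in distinct components. Consider one of them, with component $R$ at that time, and let $k$ be its number of tokens after the current Step 2. All its chains end in $R$, except possibly one born in its latest round. Lemma 1(a) gives $k\le w(R)+1$, and hence

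$$k+1\le3w(R).$$

Suppose that the excursion merges the home components $R_1,\dots,R_q$, and that the explorer of $R_1$ is kept. It has the most tokens, so the dismissed explorers contribute

$$\sum_{i\ge2}(k_i+1)^2\le\sum_{i\ge2}(k_i+1)(k_1+1)\le9\sum_{i\ge2}w(R_i)\,w(R_1).$$

This is at most 9 times the increase of $Q$. All dismissed explorers together thus contribute at most $9(\delta+1)^2$. The explorers alive during any one round contribute at most $9Q\le9(\delta+1)^2$. In particular there are finitely many explorers, and the run ends by Lemma 1(c). □

From now on fix one explorer, and let $k$ be its final number of tokens. Let $v_1,\dots,v_T$ be the heads from which its rounds start. A subscript $t$ on $\rho$ or $\Psi$ refers to the start of its round $t$, which we call *time $t$*.

For $t<T$, let $a_t$ be the length of the excursion in round $t$, and let $b_t$ be the number of actions passed by cursors in that round. Put

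$$\Delta_t=(k+1)(a_t+b_t)+M\cdot\mathbf 1[\text{round }t\text{ is a birth}],\qquad D_t=\sum_{i<t}\Delta_i .$$

By Lemma 1(c),

$$D_T\le(k+1)(M+\lambda M)+kM\le2(k+1)\lambda M. \tag{1}$$

We also need a variant of the score, in which token $j$ is replaced by a fixed node $y$ with a smaller weight:

$$\Psi^{j,y}_t(u)=\sum_{i\ne j}\rho_t(p_i,u)+\tfrac23\,\rho_t(y,u).$$

The sum runs over the tokens at time $t$. The next lemma says that scores can rise only slowly.

**Lemma 3:** *Let $t\le t'\le T$. Let $F$ be $\Psi$, or $\Psi^{j,y}$ for a chain $j\ge1$ and a node $y$ that exist at time $t$. From time $t$ to time $t'$, each of the following increases by at most $D_{t'}-D_t$:*

*(a) the value of $F$ at a fixed node;*

*(b) the value of $F$ at the head of a block that is open at both times;*

*(c) the maximum of $F$ over all heads.*

**Proof:** It suffices to treat $t'=t+1$. Let $u$ exist at time $t$, and let $\rho_{t+1}(u,u')\le b_t$. Compare $F_{t+1}(u')$ with $F_t(u)$ term by term. There are at most $k$ terms.

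A term whose source node has not changed grows by at most $b_t$. The term of a captured token grows by at most $a_t+b_t$, because the new token has an arc of weight $a_t$ to the old one. A birth adds one term, which is at most $M$. Hence $F_{t+1}(u')\le F_t(u)+\Delta_t$.

For (a), and for heads that do not change, take $u'=u$. For a new head $u'$, take $u=v_t$. □

Define

$$W_t(y)=\max_{u\text{ a head at time }t}\big[\Psi_t(u)-\tfrac13\rho_t(y,u)\big],\qquad \mu_t=\rho_{t+1}(v_t,v_{t+1}).$$

By Step 4, the maximum defining $W_{t+1}(v_t)$ is attained at $v_{t+1}$. The *drop* of round $t<T$ is

$$X_t=\Psi_t(v_t)-W_{t+1}(v_t)=\Psi_t(v_t)-\Psi_{t+1}(v_{t+1})+\tfrac13\mu_t . \tag{2}$$

We write $X_t^+=\max\{X_t,0\}$. The choice of $v_t$ and the triangle inequality give

$$\Psi_t(u)\le\Psi_t(v_t)+\tfrac13\rho_t(v_t,u)\qquad\text{for every head }u\text{ at time }t. \tag{3}$$

For $t=1$ this holds because there is only one head.

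Define the *charge* $c_t$ to be $\mu_t$ after a loop, $\rho_{t+1}(x,v_{t+1})$ after the capture of a token $x$, and $M$ after a birth. The travel that follows round $t$ takes at most $c_t$ actions.

**Lemma 4:** $\displaystyle\sum_{t<T}c_t\le4\sum_{t<T}X_t^++3kM+D_T$.

**Proof:** We first show that

$$c_t\le X_t^++\mu_t+\Delta_t. \tag{4}$$

This is immediate for a loop or a birth. Consider the capture of a token $x$, and write $v=v_t$ and $u=v_{t+1}$.

*Case 1: $u$ was created in round $t$.* Then $\mu_t\le b_t$. The token has moved from $x$ to $v$, so $\Psi_{t+1}(v)\le\Psi_t(v)-\rho_t(x,v)$. Also $\Psi_{t+1}(u)\le\Psi_{t+1}(v)+kb_t$. By (2), $\rho_t(x,v)\le X_t+kb_t$. Since $c_t\le\rho_t(x,v)+\mu_t$, inequality (4) follows.

*Case 2: $u$ was already a head at time $t$.* By Lemma 1(d), only the arc $v\to x$ can have shortened the way from $v$ to $u$. Thus

$$\mu_t=\min\{\rho_t(v,u),\ a_t+\rho_t(x,u)\}.$$

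If the second term attains the minimum, then $c_t\le\rho_t(x,u)\le\mu_t$. Otherwise $\mu_t=\rho_t(v,u)$. Moving the token gives $\Psi_{t+1}(u)\le\Psi_t(u)-\rho_t(x,u)+\mu_t$. With (3) and (2), we obtain

$$c_t\le\rho_t(x,u)\le\Psi_t(v)+\tfrac13\mu_t-\Psi_{t+1}(u)+\mu_t=X_t+\mu_t .$$

This proves (4). Summing (2) over $t$, and using $0\le\Psi\le kM$, gives

$$\sum_{t<T}\mu_t\le3\sum_{t<T}X_t^++3kM.$$

Now sum (4). □

It remains to bound the drops. We represent each drop by an interval of the real line and show that these intervals overlap little.

**Lemma 5:** $\displaystyle\sum_{t<T}X_t^+\le14(k+1)^2\lambda^3M$.

**Proof:** For $t<T$ let $I_t=(L_t,U_t]$, where

$$U_t=\Psi_t(v_t)-3D_t,\qquad L_t=W_{t+1}(v_t)+\Delta_t-3D_{t+1}.$$

The interval is empty if $U_t\le L_t$. Since $U_t-L_t=X_t+2\Delta_t$, its length is at least $X_t^+$. All these intervals lie in $[-M-3D_T,\ kM]$. By (1), this range has length at most $7(k+1)\lambda M$.

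Let $B_t$ be the block whose head is $v_t$. The *type* of round $t$ is the pair formed by the chain and the rank of $B_t$. There are at most $(k+1)\lambda$ types. It suffices to show that no point lies in more than $2\lambda$ intervals of one type.

Let rounds $t<t'<T$ both have type $(j,r)$, and suppose that their intervals meet. Then

$$U_{t'}>L_t. \tag{5}$$

Put $G=D_{t'}-D_{t+1}\ge0$.

*The two rounds use different blocks.* Suppose that $B_t=B_{t'}$, and let $u$ be the head of this block at time $t+1$. Since $\rho_{t+1}(v_t,u)\le b_t$, the definition of $W$ gives $\Psi_{t+1}(u)\le W_{t+1}(v_t)+\Delta_t$. By Lemma 3(b),

$$\Psi_{t'}(v_{t'})\le W_{t+1}(v_t)+\Delta_t+G.$$

Subtracting $3D_{t'}=3D_{t+1}+3G$ gives $U_{t'}\le L_t-2G$, contrary to (5). So $B_t\ne B_{t'}$. In particular $j\ge1$, and the intervals of chain 0 are disjoint.

*The later block is entirely new.* A chain never holds two blocks of equal rank. So $B_t$ was absorbed, in round $t$ or later, before $B_{t'}$ was formed. Just after that absorption, all blocks of chain $j$ had rank above $r$, and their actions stay in blocks of rank above $r$ by Lemma 1(b). Therefore $B_{t'}$ and the blocks in front of it consist of excursions from rounds $t+1,\dots,t'-1$. Moreover, $B_{t'}$ is not the last block of its chain.

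Let $y_0,y_1,\dots,y_q$ be the successive tokens of chain $j$ from time $t+1$ to time $t'$. Here $q\ge1$. Write $y=y_0$ and $z=y_q$. The captures have added arcs $y_i\to y_{i-1}$. The block $B_{t'}$ was formed at some $y_h$, and its exit is some $y_g$ with $0\le g<h$.

At time $t'$ the sketch thus contains a path

$$z\to\dots\to y_h\to\dots\to v_{t'}\to y_g\to\dots\to y.$$

Its middle part runs through the successive heads of $B_{t'}$ and has weight $|B_{t'}|$. The whole path represents distinct actions marked in rounds $t+1,\dots,t'-1$. With $f=a_{t+1}+\dots+a_{t'-1}$, we conclude that

$$\rho_{t'}(z,v_{t'})\le f,\qquad\rho_{t'}(v_{t'},y)\le f,\qquad(k+1)f\le G. \tag{6}$$

*The distance to the token halves.* For a round $i$ of type $(j,r)$, let $E_i$ be the distance $\rho_{i+1}$ from $v_i$ to the token of chain $j$ at time $i+1$. Thus $E_t=\rho_{t+1}(v_t,y)$.

At time $t+1$ the token of chain $j$ is $y$, so $\Psi^{j,y}_{t+1}(u)=\Psi_{t+1}(u)-\frac13\rho_{t+1}(y,u)$. The maximum of this function over the heads is $W_{t+1}(y)$. By the triangle inequality,

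$$W_{t+1}(y)\le W_{t+1}(v_t)+\tfrac13E_t .$$

The node $z$ equals $v_\tau$ for some $\tau$ with $t+1\le\tau<t'$, and so was a head at time $\tau$. Apply Lemma 3(c) from time $t+1$ to $\tau$, and Lemma 3(a) from time $\tau$ to $t'$. At time $t'$ the token of chain $j$ is $z$ and contributes nothing to $\Psi_{t'}(z)$. Hence

$$\Psi_{t'}(z)+\tfrac23\rho_{t'}(y,z)=\Psi^{j,y}_{t'}(z)\le W_{t+1}(v_t)+\tfrac13E_t+G .$$

By (6), $\Psi_{t'}(v_{t'})\le\Psi_{t'}(z)+kf\le\Psi_{t'}(z)+G$. Subtracting $3D_{t'}$ yields

$$U_{t'}\le L_t+\tfrac13E_t-G-\tfrac23\rho_{t'}(y,z).$$

Together with (5) and $f\le G$, this shows

$$f+\rho_{t'}(y,z)<\tfrac12E_t .$$

If round $t'$ captures token $j$, then $E_{t'}=0$. Otherwise the token is still $z$, and (6) gives $E_{t'}\le f+\rho_{t'}(y,z)$. In both cases $E_{t'}<E_t/2$.

Finally, list in order of time the rounds of one type whose intervals contain a given point. Their values $E_i$ are integers in $[0,M]$, and each is less than half of the preceding one. There are at most $2+\log_2M\le2\lambda$ of them. □

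**Proof of Theorem 1:** By Lemmas 1(c), 4 and 5 and by (1), an explorer with $k$ tokens takes at most

$$M+56(k+1)^2\lambda^3M+3kM+2(k+1)\lambda M\le57(k+1)^2\lambda^3M$$

actions. By Lemma 2, a run takes $O((\delta+1)^2\lambda^3M)$ actions. A run with $M\ge m$ is never abandoned, and a successful run has executed every action by Lemma 1(e). Summing over the powers of two below $2m$ proves the bound on actions.

For the computation, call a node *live* if it is a token, a head, an exit, or one of the nodes $v,x$ of the current round. There are $O((k+1)\lambda)$ live nodes. Every new arc joins live nodes, and a node that stops being live never becomes live again. The explorer can therefore keep an exact table of shortest-path weights between live nodes. Inserting an arc takes $O((k+1)^2\lambda^2)$ steps, and so does Step 4. A round inserts at most five arcs, and there are $O(\lambda M)$ rounds.

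Each table entry also stores its action sequence, as a record pointing to the at most three nonempty sequences of which it is the concatenation. It can be read out in time proportional to its length. The part of a block after the cursor is kept as an immutable linked list, so an arc to an exit needs only a pointer. Forming all blocks takes $O(\lambda M)$ steps by Lemma 1(b). A search in the map takes $O(M)$ steps and occurs only when $c_t=M$.

The components of the map form a path, with the agent in the last one. A new action either appends a component or merges a final segment of this path. Relabelling the smaller part in each merge maintains the components in $O(\lambda M)$ steps. The computation is thus of the same order as the bound on actions. □

### Complexity of deterministic tasks with a goal state

**Theorem 2:** *The goal is reached and an optimal policy is found within $N=O(dn\min\{l,(\delta+1)^2\log^3(dn)\})$ actions and $O(dN)$ computation steps.*

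**Proof:** We first recall the $O(ml)$ rule of (Koenig and Simmons, 1993). Keep values $q(s,a)$, initially 0, and put $V(s)=\min_aq(s,a)$. At state $s$, execute a minimizing action $a$, observe the next state $s'$, and set $q(s,a)\leftarrow1+V(s')$. Stop when all actions of all visited states have been tried. By induction, these values never decrease.

While some state $s^*$ has an untried action, $V(s^*)=0$. Induction over the updates then shows that $V(s)$ is at most the distance from $s$ to $s^*$. Hence $V\le l$ and $q\le l+1$.

Each step raises $\sum q$ by $1+V(s')-V(s)$. Along the trajectory, the differences $V(s')-V(s)$ telescope, except for the increases of $V$, which total at most $nl$. The rule therefore stops within $m(l+1)+nl+1$ actions. Each action needs $O(d)$ computation.

Now, for $H=m,2m,4m,\dots$, run this rule and the rule of Theorem 1 in turn. Start each afresh at the current state, and interrupt it after $H$ actions or $dH$ computation steps. Both bounds hold from every initial state. One of the rules therefore finishes for some

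$$H=O\big(m\min\{l,(\delta+1)^2\log^3m\}\big),$$

and the total cost is $O(H)$ actions and $O(dH)$ computation steps.

At that point every state has been visited, including the goal, and every transition is known. A breadth-first search backward from the goal yields an optimal policy in $O(m)$ further computation steps. □

### A lower bound for the first trial

**Theorem 3:** *For $\delta\ge4$ and $n\ge\delta^2$, every rule needs $\Omega(\delta^2n/\log\delta)$ actions in expectation to reach the goal in some ergodic deterministic task with $n$ states, $d=2$ and deficiency at most $\delta$.*

**Proof:** Let $b=2^h$ be the largest power of two not exceeding $\delta/2$, and let $J=\lfloor b/(h+1)\rfloor\ge1$. Take complete binary trees $\mathcal T_1,\dots,\mathcal T_J$. Each has $b-1$ states, numbered $1,\dots,b-1$. Its lowest states have $b$ *bottom actions* in all, numbered $1,\dots,b$.

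One further state is the goal. The remaining states, at least $n/2$ of them, form a one-way corridor that ends at the root of $\mathcal T_1$. The agent starts at this root. The goal has one action, which leads to the beginning of the corridor.

Choose $\omega_1,\dots,\omega_J$ independently and uniformly from $\{1,\dots,b\}$. Call a state of $\mathcal T_i$ *critical* if it is one of the $h$ states on the path from the root to bottom action $\omega_i$. Bottom action $a$ of $\mathcal T_i$ leads

- to the root of $\mathcal T_{i+1}$, or to the goal when $i=J$, if $a=\omega_i$;
- to state $a$ of $\mathcal T_{i-1}$, if $a\ne\omega_i$ and that state exists and is not critical;
- to the beginning of the corridor in all other cases.

Every state can be reached from the root of $\mathcal T_1$, and every state can reach the corridor. So the task is ergodic.

Since in-degrees and out-degrees have the same sum, the deficiency also equals $\sum_s\max\{0,\mathrm{out}(s)-\mathrm{in}(s)\}$. Only tree states contribute to this sum, each at most 1. A state of $\mathcal T_i$ with $i<J$ has a second incoming action unless it is critical or has number $\omega_{i+1}$. The deficiency is therefore at most $(b-1)+J(h+1)\le2b\le\delta$.

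Until the agent first executes $\omega_i$ in $\mathcal T_i$, it learns nothing about $\omega_i$ except which bottom actions of $\mathcal T_i$ have failed. In expectation it therefore makes at least $(b-1)/2$ failed attempts in $\mathcal T_i$ before that moment.

All descendants of a non-critical state are non-critical. So after each such attempt, the agent descends through lower trees and must cross the corridor before it can make another attempt in $\mathcal T_i$. The expected length of the first trial is at least

$$J\cdot\frac{b-1}2\cdot\frac n2=\Omega\!\left(\frac{\delta^2n}{\log\delta}\right).$$

Some fixed choice of $\omega_1,\dots,\omega_J$ attains at least this average. □
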